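# Critical Instances Are Necessary: A Dichotomy for Datalog Rules with Filters on RDF Denial Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

Before inference rules are deployed on a triplestore, one would like to know which of them can ever fire on data that obeys its schema. For schemas that list allowed triple patterns, Pareti et al. decide this using a critical instance. We determine exactly how far this method extends among schemas given by finitely many denial constraints with inequalities. These include keys, maximum cardinalities and disjointness. Our rules are Datalog rules with constants, auxiliary predicates of any arity, and the filters $\neq$ and $<$. For every fixed schema of this kind, we prove that rule applicability is decidable if and only if the schema is represented by finitely many critical instances, each finite up to symmetry. Otherwise the problem is r.e.-complete. When each constraint has at most one inequality, the same criterion holds for rules without filters, and the problem is either EXPTIME-complete or r.e.-complete.

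## 1 Introduction

Monitoring systems often encode their policies as inference rules over RDF data. A rule that can never fire is a policy that is never enforced. Tests on the current data do not reveal this, because what may happen on future data depends on the schema.

Pareti et al. [1] formalised this question as *rule applicability*. They also defined the *schema consequence*, which describes the graphs that the rules can produce. Their schemas are lists of triple patterns with wildcards, and they solve both problems with a *critical instance*: one graph that stands for all the graphs allowed by the schema. They leave richer schema languages for future work.

Such schemas cannot say that an observation has only one result, that a pair of values is a key, or that two classes are disjoint. With constraints of this kind, static analysis of recursive rules is undecidable in general [4, 5]. However, the undecidability proofs choose their own constraints, and the positive results [5, 6, 7] give sufficient conditions. This leaves open which particular schemas admit an algorithm, and whether another method could succeed where critical instances fail.

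In this paper we answer both questions for *denial schemas*, which forbid finitely many graph patterns with inequalities, and for Datalog rules with auxiliary predicates and the filters $\neq$ and $<$. We allow a critical instance to be infinite, provided that it is finite up to symmetry. We prove that applicability is decidable for a schema exactly when finitely many such instances represent it. On every other denial schema, rules can simulate counter machines.

We obtain more for *Horn* schemas, which consist of equality-generating dependencies and forbidden patterns without inequalities. For these the dichotomy holds without filters, and every decidable case is EXPTIME-complete, like the evaluation of Datalog itself.

## 2 Background

We fix a set $\mathbb T$ of *terms*, ordered like the rationals. A *graph* is a set of triples of terms. We use generalised RDF, so URIs and literals are not distinguished. A *triple pattern* may have a variable in any position.

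A *rule* has the form $A\to C$. The antecedent $A$ is a conjunction of triple patterns, atoms over *auxiliary predicates*, and *filters* $s\neq t$ or $s<t$. The consequent $C$ is a conjunction of triple patterns and auxiliary atoms. Rules may mention terms, and each variable must occur in a triple pattern or auxiliary atom of $A$. Auxiliary predicates have any arity and are empty in the input. A rule is *plain* if it has no filters. We write $clos(I,R)$ for the closure of a graph $I$ under a finite rule set $R$. Each fact in the closure depends on finitely many triples of $I$.

## 3 Problem Description

A *denial constraint* has the form $P\wedge N\to\bot$. Here $P$ is a non-empty finite set of triple patterns, and $N$ is a finite set of inequalities, each between a variable of $P$ and another such variable or a term. A *violation* is a match of $P$ that satisfies $N$. A *denial schema* $S$ is a finite set of denial constraints, and its *instances* are the finite graphs with no violation. It is *Horn* if each constraint has at most one inequality.

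Following [1], we study two problems for each fixed $S$.

- $\mathrm{App}(S)$: given $R$ and $r\in R$, is there an instance $I$ such that the antecedent of $r$ matches $clos(I,R\setminus\{r\})$?
- $\mathrm{Con}(S)$: given $R$ and a finite graph $J$, is there an instance $I$ with $J\subseteq clos(I,R)$? This is membership in the schema consequence.

As an example, consider a mine whose sensors have backups.

```
c1:  [x, :backup, y], [x, :backup, z], y ≠ z  →  ⊥
c2:  [x, :backup, y], [y, :backup, z], x ≠ z  →  ⊥
```

Schema $S_1=\{c_1\}$ allows each sensor at most one backup. Schema $S_2=\{c_1,c_2\}$ adds that the backup of a backup is the original sensor. Schema $S_3$ extends $S_2$ with the same two constraints for a property `:calibratedWith`. Our results show that applicability is undecidable for $S_1$, decidable for $S_2$, and undecidable again for $S_3$.

Throughout, $K$ is a fixed non-empty finite set containing the terms of $S$, and $q\ge2$ bounds the number of variables in a constraint. A *structure* is a set of elements containing $K$, together with a set of triples over them. A *model* is a structure, possibly infinite, with no violation. Homomorphisms and automorphisms fix $K$ pointwise, and an *embedding* is an injective homomorphism. We regard a graph as a structure on its terms and $K$, and we rename elements outside $K$ freely.

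**Definition.** A *critical family* for $S$ is a finite set of countable structures, called critical instances, such that:

1. a finite graph is an instance of $S$ if and only if it embeds in one of them;
2. for each of them and each $k$, its automorphism group has finitely many orbits on $k$-tuples.

Apart from their restrictions on literals, the schemas of [1] are denial schemas. The graph of all allowed triples is a one-element critical family for such a schema. Merging the terms that occur in neither the schema nor the rule gives the critical instance of [1].

## 4 Deciding Rule Applicability

**Cloning.** We first give a criterion that mentions only finite graphs. A model $M$ *can be cloned over* a set $D\supseteq K$ if every union of finitely many copies of $M$, which share $D$ and are otherwise disjoint, is a model. We say that $S$ has *bounded cloning* if there is a function $\beta$ with the following property. For every instance $I$ and every set $A$ of at most $k$ terms, $I$ can be cloned over some $D\supseteq A\cup K$ with $|D|\le\beta(k)$.

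For $S_1$, a set $D$ that contains a sensor must contain its backup, since otherwise the copies would give it two backups. Long chains of backups therefore rule out bounded cloning. For $S_2$ it suffices to add the backups of $A\cup K$. For $S_3$ the criterion fails on chains that alternate the two properties.

**The Critical Approach.** Under bounded cloning, a tuple interacts with the rest of a graph only through a bounded set around it. We run the rules on descriptions of these sets. There are finitely many descriptions, so the computation terminates. Cloning then lets us assemble the steps of a derivation into one instance.

**Counting on Other Schemas.** Without bounded cloning, a fixed number of terms can determine arbitrarily many others. They may do so in an irregular way, and the schema need not provide anything like a successor relation. We construct one by scanning all tuples of the terms found so far and selecting the first new term that they determine.

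The scan must pass over tuples that determine nothing new, although rules cannot test for missing triples. We overcome this by having the rules find other triples whose presence makes the missing ones illegal. This gives our main result.

**Theorem 1.** *For every denial schema $S$, and for rules with auxiliary predicates and filters, the following are equivalent.*

1. *$\mathrm{App}(S)$ is decidable.*
2. *$\mathrm{Con}(S)$ is decidable.*
3. *$S$ has a critical family.*
4. *$S$ has bounded cloning.*

*If these conditions fail, both problems are r.e.-complete.*

In particular, if $S$ has no critical family, its consequences cannot be computed in any schema language whose validation problem is decidable.

For a Horn schema, plain rules can establish that two terms differ by showing that merging them leads to a violation. This removes the need for filters.

**Theorem 2.** *If a Horn schema $S$ has no critical family, then $\mathrm{App}(S)$ and $\mathrm{Con}(S)$ are r.e.-complete already for plain rules with auxiliary predicates.*

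**Complexity.** Our algorithm takes time exponential in a polynomial of $n+\beta(n)$, where $n$ is the size of the rules. For Horn schemas we show that $\beta$ can be taken to be a polynomial whenever it exists.

**Theorem 3.** *If a Horn schema $S$ has a critical family, then $\mathrm{App}(S)$ is EXPTIME-complete for rules with auxiliary predicates, with or without filters. Moreover, the set of Horn schemas with a critical family is recursively enumerable.*

The proofs are in the appendix.

## 5 Related Work

The problems studied here come from Pareti et al. [1], who adapted the critical instance of Marnette [3]. Their later work [2] adds a class of existential constraints from SHACL. Seifer et al. [16] infer sound but incomplete SHACL shapes for the results of `CONSTRUCT` queries.

Abiteboul and Hull [4] proved that implication of functional dependencies through Datalog programs is undecidable. Levy and Sagiv [5] treat Datalog under denial constraints. They obtain decidability when order and negation occur only in the rules, and undecidability when either is allowed in the constraints. Amalgamation [6], and model completions of locally finite theories [7], give sufficient conditions for decidable verification of database-driven systems. Our algorithm follows this amalgamation method. To our knowledge, the converse for every individual schema, and the gap between EXPTIME and undecidability, have not been shown before.

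Our model-theoretic tools come from Cherlin, Shelah and Shi [8]. For graphs with finitely many forbidden connected subgraphs, they show that the theory of the existentially complete graphs is model complete, and is $\aleph_0$-categorical exactly when algebraic closure is locally finite. Lemmas 1–3 and the equivalence of conditions 3 and 4 adapt their results. We include proofs because our schemas have constants and disconnected patterns.

Enumerating a generated structure by a program is a classical device, known as a natural chain [9]. Appendix B uses positively closed models [15], and Appendix C uses a theorem of Otto [10, 11].

## 6 Conclusion

For denial schemas and Datalog rules with filters, critical instances account for every decidable case of rule applicability. For Horn schemas this remains true without filters, and no complexity occurs between EXPTIME-complete and r.e.-complete.

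Several questions remain. We do not decide whether a given schema has a critical family, although for Horn schemas we can recognise the positive cases. Our lower bounds use auxiliary predicates whose arity depends on the schema or the input, and for non-Horn schemas they use $<$. Constraints that require triples to exist, such as minimum cardinalities, are outside our setting.

## A Proof of Theorem 1

We write $M|X$ for the structure on $X$ with all triples of $M$ over $X$. An *extension* of $M$ may add both elements and triples.

A *pattern formula* is an existentially quantified conjunction of triple patterns, equalities and inequalities, with constants from $K$. Embeddings preserve pattern formulas. A countable model $M$ is *full* if every pattern formula that holds of a tuple of $M$ in some model extending $M$ already holds of it in $M$. The union of a chain of models is a model, so the usual chain construction [13] extends every countable model to a full one. Full models are infinite, since adding isolated elements creates no violation.

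**Lemma 1.** *For every first-order formula $\theta(\bar x)$ there is a finite disjunction of pattern formulas that is equivalent to $\theta$ in all full models.*

We call the disjuncts the *certificates* of $\theta$. A certificate that holds in a model makes $\theta$ true in every full extension of that model.

*Proof.* Such disjunctions are closed under $\vee$, $\wedge$ and $\exists$. It remains to negate a pattern formula $\varphi(\bar x)=\exists y_1\dots y_p\,\varphi_0$.

Let $M$ be full with $\varphi(\bar a)$ false, and take new elements $e_1,\dots,e_p$. An *attempt over* $X\subseteq M$ maps the $y_j$ into $X\cup\{e_1,\dots,e_p\}$ so that the equalities and inequalities of $\varphi_0(\bar a,\bar y)$ hold. Adding the corresponding triples to $M$ makes $\varphi(\bar a)$ true. By fullness this creates a violation, and we choose one for each attempt.

Let $X_0=K\cup\bar a$. Obtain $X_{i+1}$ from $X_i$ by adding the elements of $M$ in the chosen violations of all attempts over $X_i$. Then $|X_{i+1}|\le|X_i|+q(|X_i|+p)^p$. Let $\psi(\bar x)$ be the pattern formula saying that $M|X_{p+1}$ has an embedding that sends $\bar a$ to $\bar x$. It holds of $\bar a$. By the size bound, only finitely many formulas $\psi$ arise as $M$ and $\bar a$ vary. It suffices to show that no model satisfies $\psi(\bar b)\wedge\varphi(\bar b)$.

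Suppose that $M'$ does, and identify $X_{p+1}$ with its image in $M'$. The $p$ witnesses for $\varphi$ avoid one of the $p+1$ sets $X_{i+1}\setminus X_i$. They define an attempt over $X_i$, in which the witnesses outside $X_i$ play the role of the new elements. These witnesses lie outside $X_{i+1}$, so the violation chosen for this attempt embeds in $M'$, a contradiction. ∎

**Closed sets.** Let $M$ be full, let $\bar a$ be a $q$-tuple, and put $A=K\cup\bar a$. For $Z\subseteq M\setminus A$ with $1\le|Z|\le q$, let $\mathcal H(\bar a,Z)$ be the family of images of $Z$ under the embeddings of $M|(A\cup Z)$ into $M$ that fix $A$ pointwise. A *hitting set* meets every member of the family. Let $F(\bar a)$ be the union, over all $Z$, of the inclusion-minimal hitting sets of $\mathcal H(\bar a,Z)$ with at most $q^2$ elements.

The family depends only on the isomorphism type of $M|(A\cup Z)$ over $A$, so boundedly many families occur. Each has at most $q^{q^2}$ such hitting sets: they are found by repeatedly picking a member not yet met and branching on its elements. Hence $|F(\bar a)|\le b$ for a constant $b$. Moreover, $y\in F(\bar x)$ is expressed by one first-order formula in all full models.

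A set is *closed* if it contains $K$ and contains $F(\bar a)$ for each of its $q$-tuples $\bar a$. We write $\langle A\rangle$ for the least closed superset of $A$.

**Lemma 2.** *A full model $M$ can be cloned over every closed set $D$.*

*Proof.* Suppose that a union of copies has a violation. Let $\bar a$ list its values in $D$, padded from $K$. Let $Z\subseteq M\setminus D$ consist of the originals of its other values. Then $Z\ne\emptyset$, as $M$ is a model.

The violation has values outside $D$ in at most $q$ copies. If $\mathcal H(\bar a,Z)$ had $q$ pairwise disjoint members, we could use one for each copy and embed the violation in $M$. So a maximal disjoint subfamily has fewer than $q$ members, and its union is a hitting set of size at most $q^2$. A minimal hitting set inside it lies in $F(\bar a)\subseteq D$. It therefore misses the member $Z$, a contradiction. ∎

The *profile* of a finite set $D\supseteq K$ in $M$ records which tuples from $D$ satisfy in $M$ each pattern formula with at most $q$ variables, free or bound. There are finitely many such formulas up to equivalence.

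**Lemma 3.** *Let $M,M'$ be full, let $D\subseteq M$ be finite and closed, and let $D'\subseteq M'$ be identified with $D$ by a profile-preserving bijection. Let $\theta$ be a first-order formula with parameters in $D$ that holds in $M'$ of distinct elements $\bar w$ outside $D$. Then, for every finite $X\subseteq M$, it holds in $M$ of distinct elements outside $X\cup D$.*

*Proof.* Assume $M\cap M'=D$. We show that $M\cup M'$ is a model. Given a violation, let $A$ be its values in $D$ and $Z$ its values in $M'\setminus D$. The profiles agree, so $M'|(K\cup A\cup Z)$ has an embedding $h$ into $M$ that fixes $A$.

Take two copies of $M$ over $D$. Send the values in $M$ to the first copy, and send $Z$ through $h$ to the second. This map is injective and preserves the triples of the violation, contradicting Lemma 2.

A certificate of $\theta(\bar w)$ holds in $M\cup M'$, together with the required inequalities. Since $M$ is full, such elements exist in $M$. ∎

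We add a fifth condition to those of the theorem.

5. There is a function $\beta$ with $|\langle A\rangle|\le\beta(k)$ for all sets $A$ of at most $k$ elements in all full models.

**(3 ⇒ 4)** Embed the instance $I$ in a critical instance $M$. We may assume that $A$ consists of terms of $I$. Let $E$ be the union of the finite orbits of the pointwise stabiliser of $A$. It contains $A\cup K$, and its size is bounded in terms of $k$ because there are finitely many orbits on $(k+1)$-tuples.

The pointwise stabiliser of $E$ has finite index in that of $A$, so its orbits outside $E$ are infinite. Neumann's lemma [13] states that a permutation group with only infinite orbits can move any finite set off any other finite set. Hence $I$ has arbitrarily many images that agree on $E$ and are otherwise disjoint. Thus $I$ can be cloned over $K$ together with its terms in $E$.

**(4 ⇒ 5)** We keep the same $\beta$. Suppose that $|\langle A\rangle|>\beta(k)$. Extend $A\cup K$ to more than $\beta(k)$ elements by successively adding elements $y_i\in F(\bar a_i)$, where $\bar a_i$ consists of earlier elements. Let $I$ be a finite subgraph that satisfies certificates for all these memberships, and let $D$ be given by condition 4.

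The first $y_i$ outside $D$ has $\bar a_i$ inside $D$. Take $b+1$ copies of $I$ over $D$ and extend their union to a full model. There $F(\bar a_i)$ has more than $b$ elements, a contradiction.

**(5 ⇒ 3)** A first-order formula can state that a given finite set is closed and has a given profile. By Lemma 3 and condition 5, the profile-preserving bijections between finite closed sets therefore have the back-and-forth property. Each of them extends to an isomorphism of the full models.

Applying this to $\langle\emptyset\rangle$ shows that there are finitely many full models up to isomorphism. Applying it to closures of $k$-tuples shows that each has finitely many orbits on $k$-tuples. So they form a critical family.

**(5 ⇒ 1)** Replace the triple patterns in $R$ by atoms of a new ternary predicate, and add a rule that copies the input triples into it. Replace the consequent of $r$ by a new nullary atom $\mathit{Goal}$, and split the other consequents into single atoms. We must decide whether $\mathit{Goal}$ is derived on some instance. Let $B$ consist of $K$ and the terms of $R$.

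Consider a full model containing $B$, with any linear order extending that of $B$. The *description* of a tuple $\bar a$ is the isomorphism type of $\langle B\cup\bar a\rangle$ with its profile, its order, the operation $F$, and names for $B$ and $\bar a$. It determines the description of every tuple formed from $B$ and $\bar a$.

We can list the descriptions of tuples of a given length. Realisability of a candidate amounts to a conjunction of polynomially many instances of a fixed finite set of first-order formulas. They state distinctness, the profile, and the exact values of $F$. Replace each by its certificates. The result holds in some full model exactly when it holds in some model, and then it holds in one of polynomial size. So realisability is in NP. The same test computes the least possible $\beta(k)$, by trying longer and longer sequences of distinct elements generated from $k$ elements.

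Now compute the least set $\mathcal D$ of pairs (predicate, description) with the following property. Let $\delta$ describe an assignment to the variables of a rule that satisfies its filters and input triple patterns. If the pairs that $\delta$ induces for the auxiliary atoms of the antecedent are in $\mathcal D$, then so is the pair induced for the consequent. This takes time $2^{\mathrm{poly}(n+\beta(n))}$. We claim that $\mathit{Goal}$ is derived on some instance if and only if it occurs in $\mathcal D$.

⇒) Extend the instance to an ordered full model containing $B$. By induction on derivations, each derived fact, with its description, gives a pair in $\mathcal D$.

⇐) Take a finite derivation tree for $(\mathit{Goal},\delta)\in\mathcal D$ and a full model $M$ realising $\delta$. We place the rule applications in $M$ from the root downwards. We maintain a finite linearly ordered set $X\subseteq M$, initially $\langle B\rangle$.

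When we reach a node, the tuple $\bar a$ of its consequent has been placed, and $D=\langle B\cup\bar a\rangle\subseteq X$ has the required description. By Lemma 3, the description of the node's assignment is realised, apart from its order, by a closed set $W\supseteq D$ with $W\cap X=D$. The order prescribed on $W$ agrees on $D$ with the order of $X$, so the two extend to a linear order on $X\cup W$. This places the tuples of the node's children.

Finally, rename $X$ into $\mathbb T$ by an order-preserving map that fixes $B$. Then $M|X$ becomes an instance on which the tree derives $\mathit{Goal}$.

**(1 ⇒ 2)** Add the rule $J\to\mathit{Goal}$ and test its applicability.

Both problems are recursively enumerable, by enumeration of instances. It remains to prove hardness when condition 5 fails.

**Lemma 4.** *Let $B\supseteq K$ be a finite set of terms. Let $R_0$ be a rule set that derives only auxiliary facts, including $\mathit{Ne}(x,y)$, $\mathit{Val}_j(\bar x,y)$ and $\mathit{Undef}_j(\bar x)$ for $1\le j\le m$, where $\bar x$ is a $q$-tuple. Assume the following.*

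- *(Soundness) On every instance, $\mathit{Ne}$ is irreflexive, each $\mathit{Val}_j$ is a partial function, and $\mathit{Undef}_j$ is disjoint from its domain.*
- *(Completeness) For each $n$ there is a model over $\mathbb T$ in which the set $G$ generated from $B$ by the functions $\mathit{Val}_j$ has more than $n$ elements, $\mathit{Ne}$ holds of any two distinct elements of $G$, and, for each $j$, every $q$-tuple from $G$ has a value under $\mathit{Val}_j$ or satisfies $\mathit{Undef}_j$.*

*Then $\mathrm{App}(S)$ is r.e.-hard for rule sets consisting of $R_0$ and plain rules. If some finite graph is not an instance, the same holds for $\mathrm{Con}(S)$.*

*Proof.* Plain rules define a predicate $\mathit{Dom}$ holding $B$ and all terms of the input. Using it, add one constant function for each element of $B$ to the $\mathit{Val}_j$, increasing $m$. Then $G$ is generated by a single $c\in B$. Add the following rules, for $j\le m$ and $i\le q$.

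```
                                   → Le(c,c)
Next(x,x')                         → Le(x',x')
Le(y,x), Next(x,x')                → Le(y,x')
Ne(y,c)                            → New(y,c)
New(y,x), Next(x,x'), Ne(y,x')     → New(y,x')
Le(x,x)                            → Scan_1(x; c,…,c)
Scan_j(x;ū), Undef_j(ū)            → Scan_{j+1}(x;ū)
Scan_j(x;ū), Val_j(ū,y), Le(y,x)   → Scan_{j+1}(x;ū)
Scan_{m+1}(x; u_1,…,u_i,x,…,x), Next(u_i,u'), Le(u',x)
                                   → Scan_1(x; u_1,…,u_{i-1},u',c,…,c)
Scan_j(x;ū), Val_j(ū,y), New(y,x)  → Next(x,y)
```

On any model, define distinct elements $e_0=c,e_1,\dots$ as follows. Given $e_0,\dots,e_n$, order the candidates $(i_1,\dots,i_q,j)\in\{0,\dots,n\}^q\times\{1,\dots,m\}$ lexicographically. Let $e_{n+1}$ be the first value of $\mathit{Val}_j$ at $(e_{i_1},\dots,e_{i_q})$ that lies outside $\{e_0,\dots,e_n\}$. The sequence stops if there is none.

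By soundness and induction on derivations, every fact derived by the displayed rules has one of these forms:

- $\mathit{Next}(e_n,e_{n+1})$;
- $\mathit{Le}(e_i,e_n)$ with $i\le n$;
- $\mathit{New}(y,e_n)$ with $y\notin\{e_0,\dots,e_n\}$;
- $\mathit{Scan}_j(e_n;e_{i_1},\dots,e_{i_q})$, where $i_1,\dots,i_q\le n$ and no earlier candidate gives a new value.

In the model given by completeness for $n$, the sequence reaches $e_n$ and the scan can process every candidate. By induction, $\mathit{Next}(e_i,e_{i+1})$ is derived there for all $i<n$. These facts are then derived on a finite subgraph, which is an instance.

Take a two-counter machine started with both counters at zero. Its halting problem is r.e.-complete [14]. Use a predicate $\mathit{At}_s(x,y)$ for each state $s$, with the fact $\mathit{At}_{s_0}(c,c)$ for the initial state. An increment of the first counter becomes
$$\mathit{At}_s(x,y),\ \mathit{Next}(x,x')\to\mathit{At}_{s'}(x',y).$$
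A zero test with decrement becomes
$$\mathit{At}_s(c,y)\to\mathit{At}_{s'}(c,y),\qquad \mathit{At}_s(x,y),\ \mathit{Next}(x',x)\to\mathit{At}_{s''}(x',y).$$
The second counter is treated likewise. On every instance, a derived fact $\mathit{At}_s(e_i,e_j)$ represents a reachable configuration. Every finite run is reproduced on some instance. So a rule with antecedent $\mathit{At}_{\mathrm{halt}}(x,y)$ is applicable exactly when the machine halts.

For $\mathrm{Con}(S)$, let the consequent of this rule be a finite graph $J$ that is not an instance. No instance contains $J$, and no other rule derives triples. So $J$ is contained in the closure of some instance exactly when the machine halts. ∎

**Hardness when condition 5 fails.** For some $k$, closures of $k$-element sets in full models have unbounded size. After renaming, there is a fixed finite $B\supseteq K$ such that $\langle B\rangle$ has unbounded size.

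Define $\mathit{Ne}$ by the filter $\neq$ on $\mathit{Dom}$. For each $0\le l\le b$ and each certificate $\psi$ of "$F(\bar x)=\{y_1,\dots,y_l\}$", take a rule with antecedent $\psi\wedge y_1<\dots<y_l$. It derives $\mathit{Val}_j(\bar x,y_j)$ for $j\le l$ and $\mathit{Undef}_j(\bar x)$ for $l<j\le b$.

To make these rules well formed, discard unsatisfiable certificates and eliminate equalities by substitution. Delete bound variables that occur in no triple pattern, together with their inequalities; this changes nothing in an infinite model. Guard the remaining variables by $\mathit{Dom}$. The guard loses no element of $\langle B\rangle$. Indeed, an element of $F(\bar a)$ outside $K\cup\bar a$ occurs in a triple, since otherwise $b+1$ new isolated elements would satisfy its certificate.

Soundness follows by extending an instance to a full model, where $\mathit{Val}_j$ selects the $j$-th smallest element of $F(\bar x)$. Completeness holds in the full models above, with $G=\langle B\rangle$. Some finite graph is not an instance, because otherwise $S$ would have bounded cloning. Lemma 4 completes the proof of Theorem 1. ∎

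## B Proof of Theorem 2

Let $S$ be Horn. A pattern formula is *positive* if it has no inequalities. Homomorphisms preserve positive formulas.

A *cut* of a constraint $P\wedge u\ne v\to\bot$ is a set $Y$ of its variables that contains $u$ but not $v$. Its *boundary* $\bar x$ lists the variables outside $Y$ that share a triple pattern with a variable in $Y$. Let $\varphi_Y(\bar x,u)$ be $P$ with all other variables existentially quantified.

In every model, $\varphi_Y$ defines a partial function $f_Y$. Indeed, let $g_1,g_2$ be matches of $P$ that agree on $\bar x$. Using $g_1$ on $Y$ and $g_2$ elsewhere gives another match, so $g_1(u)=g_2(v)=g_2(u)$.

Let $\mathrm{step}(A)$ consist of $A\cup K$ and the values of all the $f_Y$ on tuples from $A\cup K$. Put $\mathrm{gen}(A)=\bigcup_i\mathrm{step}^i(A)$. Call $D$ *stable* if $\mathrm{step}(D)=D$.

**Lemma 5.** *A model can be cloned over $D\supseteq K$ if and only if $D$ is stable. Hence $S$ has bounded cloning with bound $\beta$ if and only if $|\mathrm{gen}(A)|\le\beta(k)$ for all sets $A$ of at most $k$ elements in all models.*

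*Proof.* ⇒) If $\bar a$ lies in $D$ and $f_Y(\bar a)\notin D$, then two copies give $f_Y$ two values at $\bar a$.

⇐) A violation in a union of copies projects to a match of $P$ in the model. So its constraint has an inequality $u\ne v$, and $u,v$ are sent to different copies of one element $y\notin D$. Let $Y$ consist of the variables sent outside $D$ into the same copy as $u$. This is a cut whose boundary is sent into $D$. Hence $y\in\mathrm{step}(D)$, a contradiction.

The last claim follows because each function value is witnessed by finitely many triples. ∎

Suppose now that $S$ has no critical family. By Theorem 1 and Lemma 5, for some $k\ge q$ the sets $\mathrm{gen}(A)$ with $|A|=k$ and $A\cap K=\emptyset$ have unbounded size. By renaming, fix $A$. Let $B$ consist of $A\cup K$ and two more terms.

Call a countable model $M\supseteq B$ *maximal* if the following holds for every homomorphism $h$ from $M$ to a model, with $h$ fixing $B$: each positive formula true of $h(\bar a)$ is true of $\bar a$. Every countable model containing $B$ maps to a maximal one by a homomorphism that fixes $B$. To construct it, go through all pairs of a formula and a tuple by dovetailing, apply a homomorphism that makes the formula true whenever one exists, and take the direct limit. A violation in the limit would appear at a finite stage.

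**Maximal models generate large sets.** Suppose that $|\mathrm{gen}(B)|\le n$ in all maximal models. With the functions $f_Y$ and names for $B$, these sets form finitely many partial algebras up to isomorphism, say $s$.

Take any countable model containing $A$. For each $y\in\mathrm{gen}(A)$, choose an expression $t_y$ with value $y$, built from $A\cup K$ by the $f_Y$. Given $y\ne y'$, rename elements outside $A\cup K$, adding isolated ones if necessary, so that the model contains $B$ and $y,y'\in B$. Now map it to a maximal model. There $t_y$ and $t_{y'}$ are defined and different.

Thus $y$ is determined by the values of $t_y$ in the $s$ algebras, counting "undefined" as a value. So $|\mathrm{gen}(A)|\le(n+1)^s$, a contradiction.

**Refutation by plain rules.** Let $\varphi(\bar x)$ be $x_1=x_2$ or one of the formulas $\exists u\,\varphi_Y$. For a tuple $\bar a$ of a model $M\supseteq B$, consider the following chase. Add a new element for each bound variable of $\varphi$, and add the triples of $\varphi(\bar a)$. Let $\approx$ be the least equivalence relation that contains the equalities of $\varphi(\bar a)$ and relates the values of $u$ and $v$ whenever the patterns of a constraint $P\wedge u\neq v\to\bot$ match modulo $\approx$. The chase *fails* if two distinct elements of $B$ become equivalent, or a constraint without an inequality matches modulo $\approx$.

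Plain rules define failure as a predicate $\mathit{Not}_\varphi(\bar x)$ on $\mathit{Dom}$. Choose distinct $c_0,\dots,c_q\in B$. Encode an element $y$ of $M$ by $(y,c_0)$, and the $i$-th new element by $(c_i,c_1)$. Use one auxiliary predicate for $\approx$ and one for the triples modulo $\approx$, both carrying $\bar a$ as extra arguments. The initial facts, the equivalence axioms, substitution in triples, the constraints and the failure conditions are then all plain rules.

If $\varphi(\bar a)$ holds in $M$, sending the new elements to witnesses gives a homomorphism to $M$ that is constant on $\approx$-classes. So the chase does not fail. Conversely, if it does not fail, the quotient is a model in which $B$ stays distinct and $\varphi$ holds of the image of $\bar a$. When $M$ is maximal, this implies $\varphi(\bar a)$.

Apply Lemma 4 with $\mathit{Ne}=\mathit{Not}_{x_1=x_2}$, $\mathit{Val}_Y=\varphi_Y$ and $\mathit{Undef}_Y=\mathit{Not}_{\exists u\varphi_Y}$, padding argument lists to length $q$. Soundness holds in all models, and completeness holds in maximal models with large $\mathrm{gen}(B)$. All the rules are plain. ∎

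## C Proof of Theorem 3

We use the following theorem of Otto [10, Definition 2.14 and Theorem 4.2]. The groupoids on which it rests are constructed in [11].

**Realisation Theorem.** *Take finitely many finite non-empty sets, called sites, and a finite family of partial bijections between sites, called links, that is closed under inverses. For every $N$ there is a finite set $H$ covered by finitely many charts, each a bijection from a subset of $H$ onto a site, such that every site has a chart and:*

1. *for each chart $\pi$ and each link $\rho$ leaving its site, some chart $\pi'$ has $\pi'\pi^{-1}=\rho$;*
2. *if the domains of $\pi$ and $\pi'$ meet, then the partial map $\pi'\pi^{-1}$ is a composition of links or the identity of a site;*
3. *for each $E\subseteq H$ with $|E|\le N$, the charts can be arranged in a tree so that, for each $y\in E$, the charts containing $y$ are connected.*

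**Lemma 6.** *If a Horn schema has bounded cloning, there is a $d$ with $\mathrm{gen}(A)=\mathrm{step}^d(A)$ for all sets $A$ in all models.*

*Proof.* Suppose not. We construct a model in which a finite set generates an infinite set, contradicting Lemma 5.

*A limit model.* For each $n\ge1$ take a model with a set $A_n\supseteq K$ and an element of stage exactly $n$. Here the stage of $y$ is the least $i$ with $y\in\mathrm{step}^i(A_n)$, or $\infty$. A non-principal ultraproduct $M$ of these models is a model. For $y=(y_n)\in M$, let $s(y)\in\mathbb Z\cup\{\pm\infty\}$ be the ultralimit of $\mathrm{stage}(y_n)-n$. There are finitely many cuts, so Łoś's theorem gives:

- $s(f_Y(\bar a))\le1+\max s(\bar a)$ whenever the value is defined, where $\max\emptyset=-\infty$;
- if $s(y)$ is finite, then $y=f_Y(\bar a)$ for some $Y$ and $\bar a$ with $\max s(\bar a)<s(y)$;
- some element has $s=0$.

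Call $y$ *old* if $s(y)=-\infty$, and *young* otherwise. The old elements form a stable set. Put $p=\beta(1)$. Each set $\mathrm{gen}(y)$ has at most $p$ elements, and so $s\le s(y)+p$ on it.

*Finitely many pieces.* A *marked formula* is a positive formula with at most $q$ variables that may also use the predicate "old". For $y$ with finite $s(y)$, its *state* is the isomorphism type of $\mathrm{gen}(y)$, with $y$ and $K$ named and with the truth values in $M$ of all marked formulas. There are finitely many states. Choose a representative $z_\sigma$ for each state $\sigma$.

By repeated use of the second property above, choose a finite set $X_\sigma$ with $z_\sigma\in\mathrm{gen}(X_\sigma)$, such that $s(x)+p<s(y)$ for all young $x\in X_\sigma$ and all young $y\in\mathrm{gen}(z_\sigma)$. Call the young members of $X_\sigma$ its *inputs*. There is at least one, since the old elements form a stable set. For each input $x$, the sets $\mathrm{gen}(x)$ and $\mathrm{gen}(z_\sigma)$ share no young element.

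Let $W_\sigma$ be a finite set containing $X_\sigma$, $\mathrm{gen}(z_\sigma)$ and $\mathrm{gen}(x)$ for each input $x$. Take it large enough that $X_\sigma$ generates $z_\sigma$ within $M|W_\sigma$. A young element of $W_\sigma$ has *offset* $-1$ if it lies in $\mathrm{gen}(x)$ for an input $x$, and offset $0$ otherwise.

*Gluing the pieces.* Take a copy of $W_\sigma$ as the site $(\sigma,i)$, for each $i\in\mathbb Z/q\mathbb Z$. The *clock* of a young element of this site is $i$ plus its offset. For each input $x$ of $\sigma$, with state $\tau$, choose an isomorphism of states $\mathrm{gen}(x)\to\mathrm{gen}(z_\tau)$. Use it as a link from $(\sigma,i)$ to $(\tau,i-1)$, and add the inverse link.

Every link is a bijection between stable subsets of $M$ that fixes $K$ and preserves clocks and marked formulas. The same holds for compositions of links, because each $\varphi_Y$ is a marked formula.

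Apply the Realisation Theorem with $N=q$, and keep one connected component of the charts under overlap. Its charts all contain the same copy of $K$, which we identify with $K$. Each element of $H$ is either old, or young with a well-defined clock. Every $i$ occurs in the site of some chart, because every state has an input.

Define a structure $U$. Its elements are the old elements of $H$ and the pairs $(y,t)$, where $y$ is young and the integer $t$ is congruent to the clock of $y$. For each chart $\pi$ onto $(\sigma,i)$ and each integer $t\equiv i$, insert a copy of $M|W_\sigma$ *at time $t$*. It places an old $w$ on $\pi^{-1}(w)$, and a young $w$ on $(\pi^{-1}(w),\,t+\mathrm{offset}(w))$.

*The structure $U$ is a model.* Let $g$ match the patterns $P$ of a constraint in $U$, and let $\hat g$ be $g$ with the times removed. Assign each pattern to a chart that supplied its triple. Arrange the charts in a tree for the values of $\hat g$, using property 3. We claim:

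> (∗) For each chart $\pi$, there is a match of $P$ in $M$ that agrees with $\pi\hat g$ wherever the latter is defined, and gives an old value to every variable that has an old value under $g$.

Root the tree at $\pi$. For a node $\pi'$, conjoin the patterns assigned to its subtree and the oldness conditions on their variables. Quantify the variables whose values under $\hat g$ are outside $\pi'$. By induction from the leaves, this marked formula holds in $M$ under $\pi'\hat g$.

Indeed, the patterns assigned to $\pi'$ itself hold by construction. In the formula of a child, quantify the free variables whose values are outside $\pi'$. By connectedness, its bound variables now have values in no chart outside the child's subtree, and its free variables have values in both charts. Property 2 transfers the formula to $\pi'$. Conjoining over the children proves (∗).

By (∗), the constraint has an inequality $u\ne v$. Suppose that $g(u)\ne g(v)$. There are two cases.

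First let $\hat g(u)\ne\hat g(v)$. By (∗), no chart contains both values. On a tree path from a chart containing $\hat g(u)$ to one containing $\hat g(v)$, let $\pi$ be the last chart containing $\hat g(u)$, and let $\pi'$ be the next chart. Let $Y$ consist of the variables whose values occur only on the side of $\pi$ of this edge. Then $Y$ is a cut, and its boundary has values in both $\pi$ and $\pi'$. The image of this overlap under $\pi$ is the domain of a composition of links, so it is stable. By (∗) it contains $\pi\hat g(u)$. Hence $\pi'$ contains $\hat g(u)$, a contradiction.

Otherwise $g(u)=(y,t)$ and $g(v)=(y,t')$ with $|t-t'|\ge q$. Let $Y$ consist of the variables connected to $u$ in $P$ through variables with young values, endpoints included. The times in one triple differ by at most $1$, and there are at most $q$ variables, so $v\notin Y$. Thus $Y$ is a cut whose boundary has old values. Apply (∗) to a chart $\pi$ containing $y$. It shows that $\pi(y)$ is a value of $f_Y$ on old elements, and hence old, a contradiction.

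*An infinite generated set.* Let $O$ be the finite set of old elements of $U$. Let $Z_t$ be the set of positions of the elements $z_\sigma$ in the copies inserted at time $t$. The sets $Z_t$ are finite, non-empty and pairwise disjoint. By property 1, each input of a copy at time $t$ lies in $Z_{t-1}$. Therefore $Z_t\subseteq\mathrm{gen}(O\cup Z_{t-1})$ for all $t$, and $\mathrm{gen}(O\cup Z_0)$ is infinite. ∎

We can now prove the theorem. If there are $m$ cuts, then $|\mathrm{step}(A)|\le(m+1)(|A|+|K|)^q$. By Lemmas 5 and 6, a Horn schema with a critical family therefore has bounded cloning with a polynomial $\beta$. The algorithm of Appendix A then runs in exponential time.

For the lower bound, deciding whether a Datalog program with constants derives a given atom is EXPTIME-hard [12]. Such a program is a set of plain rules over auxiliary predicates, and the empty graph is an instance of every denial schema.

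Finally, by Theorem 1 and Lemmas 5 and 6, a Horn schema has a critical family exactly when $\mathrm{step}^{d+1}=\mathrm{step}^d$ holds in all its models for some $d$. For a given $d$ this is decidable. A counterexample remains one when restricted to a single expression of depth at most $d+1$ and the witnesses for its function applications, so its size has a computable bound. Testing $d=1,2,\dots$ therefore halts exactly on the Horn schemas with a critical family. ∎
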